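\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\LVL}{\mathrm{LVL}}
\newcommand{\VLL}{\mathrm{VLL}}

\title{The Price of Merging Lex Bounds for Multiset Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The domain of a multiset variable can be stored as an interval in a total
ordering. Law, Lee, Woo, and Walsh proposed eight such orderings and asked
whether the advantages of two of them, length-variety-lex (LVL) and
variety-length-lex (VLL), can be combined. We determine how far a single ordering
can do this when the universe has $m\ge2$ copies of each of $n$ elements. Let
$T\sim(m-1)n^2/2$ be the number of possible pairs of cardinality and variety. We
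construct an ordering whose interval, on every domain, is at most $T+1$ times as
large as the smaller of the LVL and VLL intervals. We prove that every ordering
needs a factor $(1-o(1))T$ as $n\to\infty$, uniformly in $m$. For fixed $m$, this
pair and its colex counterpart are the only two of the 28 pairs that can be merged
without an exponential loss. Again for fixed $m$, on domains given by cardinality
and variety ranges, the best possible worst-case ratio of interval size to domain
size is $\Theta(n)$, whereas it is exponential for all eight orderings.
\end{abstract}

\section{Introduction}

A multiset variable usually has too many possible values to list, so constraint
solvers approximate its domain. One economical method is to fix a total ordering
and store only the least and the greatest value. The quality of the approximation
then depends on how many unwanted multisets lie between the two.

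Sadler and Gervet (2004) added lexicographic bounds to set domains, and Gervet and
Van Hentenryck (2006) introduced length-lex intervals. For multisets, Law, Lee,
and Woo (2009) showed the value of reasoning about variety, the number of distinct
elements. Law, Lee, Woo, and Walsh (2011) combined cardinality, variety, and
(co)lex position into eight orderings, and compared them by compactness, that is,
by interval size; see also Law et al.\ (2013). LVL was fastest on one of their
benchmarks and VLL usually fastest on the other. They ended by asking whether the
two could be linked.

We study the version of this question in which the solver still keeps one pair of
bounds. Is there an ordering that is nearly as compact as both LVL and VLL on
\emph{every} domain? For a universe with $m\ge2$ copies of each of $n$ elements,
we show that the best factor is asymptotically $(m-1)n^2/2$. It is attained by an
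ordering which folds and interleaves the classes of equal cardinality and variety.
The matching lower bound holds for all total orderings, whether or not they can be
computed efficiently. Its sharp constant rests on the orbits of a truncated
Collatz-type map, which describes how LVL and VLL pass from one class to the next.

For fixed $m$, we then show that every other pair of the eight orderings, apart
from the colex counterpart of this one, needs an exponential factor. We also find
an optimal ordering, up to a constant factor, for domains given by cardinality and
variety ranges. Finally, we show that polynomial LVL propagators for constraints
of fixed arity carry over to both of our orderings.

To our knowledge, optimality among all total orderings has not been established
before for either problem. Our tools have several precedents. Merging orderings is
a form of graph bandwidth minimization, from which we take the density lower bound
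(Chv\'atal 1970) and the idea of numbering by levels (Cuthill and McKee 1969).
Following residue classes through a Collatz iteration goes back to Terras (1976)
and Everett (1977). Listing classes by increasing size is the idea of the Type
Size code of Kosut and Sankar (2014), who also interleave an ordering with its
reverse. They use these devices to bound code lengths.

\section{Background}

\subsection{Multiset Variables}

The universe contains $m\ge2$ copies of each of $1,\dots,n$. Put $b=m+1$. We
identify a multiset $x$ with its occurrence vector in $\{0,\dots,m\}^n$ (Walsh
2003), written as a word, so there are $N=b^n$ multisets. In a word, $a^j$ denotes
$j$ copies of the entry $a$. The \emph{cardinality} $|x|$ is the sum of the
entries, and the \emph{variety} $\|x\|$ is the number of nonzero entries.

The set $K(c,v)=\{x : |x|=c,\ \|x\|=v\}$ is nonempty exactly when $0\le v\le n$
and $v\le c\le mv$. We then call it a \emph{cell}. The number of cells is
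\[
T=(m-1)\,n(n+1)/2+n+1 .
\]

\subsection{Lex-induced Orderings}

The lex ordering compares two words at the first position where they differ, and
the colex ordering at the last. The four \emph{lex orderings} of Law et al.\
(2011) sort by cardinality (LL), by variety (VL), by cardinality and then variety
(LVL), or by variety and then cardinality (VLL), and break ties by lex. Breaking
ties by colex gives the four \emph{colex orderings} LC, VC, LVC, and VLC.
Reversing all words exchanges the two families.

The \emph{key} of a word is the information on which an ordering sorts before
breaking ties: the cardinality, the variety, or both. Keys add under
concatenation. We repeatedly use the fact that, in a lex ordering, the multisets
with a given key and a given prefix form an interval. The same holds for suffixes
in a colex ordering.

\subsection{Compactness}

A \emph{domain} is a nonempty set $S$ of multisets. For a total ordering $\alpha$,
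the closure $\cl_\alpha(S)$ is the smallest $\alpha$-interval containing $S$.

\begin{definition}
The \emph{price} $\lambda(\alpha,\beta)$ of merging two total orderings is the
least $\lambda$ for which some total ordering $\gamma$ satisfies, for every domain
$S$,
\[
|\cl_\gamma(S)|\le\lambda\min\{|\cl_\alpha(S)|,\,|\cl_\beta(S)|\}.
\]
\end{definition}

Given $\alpha$ and $\beta$, we say that $x$ is \emph{within cost $D$} of $y$ if
there is a sequence from $x$ to $y$ in which each consecutive pair lies in an
$\alpha$-interval or a $\beta$-interval, and the sizes of these intervals sum to
at most $D$. For example, moving to the next multiset in either ordering costs
$2$. The density bound for bandwidth takes the following form.

\begin{lemma}\label{lem:density}
If $M$ multisets are within cost $D\ge1$ of one multiset $y$, then
$\lambda(\alpha,\beta)\ge M/(2D)$.
\end{lemma}

\begin{proof}
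Let $\gamma$ attain the price $\lambda\ge1$. Two members of an $\alpha$- or
$\beta$-interval of size $k$ are at most $\lambda k-1$ positions apart in
$\gamma$. Hence all $M$ multisets are at most $\lambda D-1$ positions from $y$,
and $M\le2\lambda D-1$.
\end{proof}

\section{Merging LVL and VLL}

Our main result determines the price for this pair, including its leading
constant. By reversal, it also holds for LVC and VLC.

\begin{theorem}\label{thm:main}
(i) For all $n$ and $m\ge2$, $\lambda(\LVL,\VLL)\le T+1$.
(ii) For every $\eta>0$ there is an $n_0$ such that
$\lambda(\LVL,\VLL)\ge(1-\eta)T$ for all $n\ge n_0$ and all $m\ge2$.
\end{theorem}

\subsection{The Folded Ordering}

Both orderings list the cells one after another, each in lex order. An interval
can therefore leave a cell only through one of its two ends. We put all these ends
close together.

\begin{definition}
Give the cells alternating signs $+1,-1,+1,\dots$ in LVL order. The $i$-th member
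in lex order of a cell $K$ has \emph{depth} $\min\{i,|K|+1-i\}$. Its \emph{height}
is its depth times the sign of $K$. The \emph{folded ordering} sorts multisets by
height and breaks ties by LVL.
\end{definition}

For example, if $n=3$ and $m=2$, the cell $K(3,2)$ consists of $012$, $021$,
$102$, $120$, $201$, $210$, with depths $1,2,3,3,2,1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
At most $2\lceil T/2\rceil\le T+1$ multisets have any given height. Let $I$ be the
LVL or VLL closure of a domain $S$. We claim that every nonzero integer between
the least and the greatest height in $I$ occurs as a height in $I$. If $I$ lies in
one cell, this holds because consecutive depths differ by at most one. Otherwise,
each nonempty intersection of $I$ with a cell is an initial or final segment of
that cell, and its depths form a set $\{1,\dots,d\}$. The claim follows again.
The folded closure of $I$ thus involves at most $|I|$ heights, and has at most
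$(T+1)|I|$ members. It contains the folded closure of $S$.
\end{proof}

This proof also applies to universes with unequal multiplicities, with $T$ the
number of cells.

\subsection{Connections between Cells}

For the lower bound, we show that any good ordering must keep almost all cell ends
close together. Let $f(c,v)$ and $\ell(c,v)$ be the first and last members of
$K(c,v)$. Form a graph $\Gamma$ on these ends by joining the last member of each
cell to the first member of the next cell, both in LVL and in VLL. It has at most
$2T$ vertices, so ends in the same component are within cost $4T$ of each other.
For $1\le s\le bn$, define the \emph{hub}
\[
H_s=\{f(c,v) : c+v=s\}\cup\{\ell(c,v) : c+v=s-1\}.
\]
Every end lies in a hub, since $K(0,0)$ and $K(mn,n)$ are singletons.

Write $s=bq+r+1$ with $0\le q<n$ and $0\le r\le m$, and put $c=mq+r$. Define a map
$\varphi$ from $\{1,\dots,bn\}$ to itself by
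\[
\varphi(s)=
\begin{cases}
2q+2 & \text{if } r=0,\\
\min\{2c-1,\ c+n\} & \text{if } r\ne0.
\end{cases}
\]

\begin{lemma}\label{lem:hubs}
Each hub is connected in $\Gamma$, and an edge joins $H_s$ to $H_{\varphi(s)}$.
\end{lemma}

\begin{proof}
We have $H_1=\{\emptyset\}$, so let $s\ge2$. The cells with $c+v=s$ are those with
$s/b\le v\le\min\{n,s/2\}$. If $K(c,v)$ and $K(c-1,v+1)$ are two of them, then
$K(c-1,v)$ is a cell. Its last member is followed by $f(c,v)$ in VLL and by
$f(c-1,v+1)$ in LVL. This connects all the $f(c,v)$ with $c+v=s$. Now take
$\ell(c,v)$ with $c+v=s-1$. If $c<mv$, it is followed by $f(c+1,v)$ in VLL. If
$c=mv$, then $1\le v<n$ and $v<c$, so it is followed by $f(c,v+1)$ in LVL. Thus
$H_s$ is connected.

For the second statement, take $q,r,c$ as in the definition of $\varphi$. If
$r=0$, then $\ell(mq,q)\in H_s$ is followed in VLL by $f(q+1,q+1)\in H_{2q+2}$. If
$r\ne0$, then $f(c,q+1)\in H_s$ is the first multiset of cardinality $c$ in LVL.
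Its predecessor is $\ell(c-1,\min\{c-1,n\})$, which lies in $H_{\varphi(s)}$.
\end{proof}

For example, take $m=2$ and ignore the term $c+n$. In the variable $s-4$, the map
$\varphi$ becomes $3j\mapsto2j$, $3j\pm1\mapsto4j\pm1$. This is, up to inversion,
the permutation that Collatz studied in the 1930s (Lagarias 2010). We need only a
statement about most orbits of the truncated map.

\begin{lemma}\label{lem:orbits}
Fix $m\ge2$ and $\varepsilon>0$. As $n\to\infty$, all but $o(n)$ of the integers
in $\{1,\dots,bn\}$ have an iterate under $\varphi$ that is at most
$\varepsilon n$.
\end{lemma}

\begin{proof}
Call a positive integer a \emph{unit} if it is coprime to $b$. A \emph{piece} is a
possibly empty arithmetic progression in $\{1,\dots,bn\}$ whose difference is a
unit or twice a unit. Split a piece by residue modulo $b$, and then according to
whether $c\le n$. This gives at most $2b$ \emph{parts}. Each is a progression
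whose difference is $b$ times a unit, and on each, $\varphi$ is affine with slope
$2/b$, $2m/b$, or $m/b$. Since $m$ is a unit, $\varphi$ maps each part bijectively
onto a piece.

Let $P$ be a piece. As $b\ge3$ does not divide its difference, its residues repeat
with a period between $2$ and $b$. Some part with $r\ne0$ therefore has at least
$|P|/(2b)-1$ members. The image $P'$ of this part either has a unit difference, or
consists of odd numbers and has twice a unit as its difference. In both cases, any
$b$ consecutive terms of $P'$ include one congruent to $1$ modulo $b$. So some
part of $P'$ with $r=0$ has at least $|P'|/(2b)-1$ members.

Since $c\le ms/b$, the first of these two steps sends $s$ to some $s'\le2ms/b$.
The second sends $s'$ to at most
\[
2s'/b+2\ \le\ 4ms/b^2+2\ \le\ \tfrac89s+2 .
\]
Choose $j\ge1$ with $(8/9)^jb<\varepsilon/2$. After $j$ such double steps, the
value is at most $\varepsilon n/2+18$, which is at most $\varepsilon n$ for large
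$n$.

Put $B=(2b)^{2j}$. We have shown that every piece $P$ splits into at most $B$
sets, each mapped bijectively onto a piece by $\varphi^{2j}$, and that one of them
has at least $|P|/B-2j$ members and is mapped into $[1,\varepsilon n]$. Discard
that set, and repeat on the images of the others. Starting from the piece
$\{1,\dots,bn\}$, at most $(1-1/B)^t\,bn+2jtB^t$ starting values survive $t$
rounds. Divide by $n$, let $n\to\infty$, and then let $t\to\infty$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given a positive integer $D$, call a cell \emph{good} if it has at least $2nD$
members and both its ends are within cost $D$ of $\emptyset$. The first $nD$ and
the last $nD$ members of a good cell are within cost $(n+1)D$ of $\emptyset$. If
$G$ cells are good, Lemma~\ref{lem:density} gives
\[
\lambda(\LVL,\VLL)\ \ge\ \frac{2nDG}{2(n+1)D}\ =\ \frac{n}{n+1}\,G .
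\]
Fix $0<\delta<1/4$. Since $T\ge mn^2/4$, it suffices to find, for all $m$ and all
$n\ge n_0(\delta)$, a value of $D$ for which only $O(\delta mn^2)$ cells are not
good, with an absolute implied constant. Note that each variety has at most $mn$
cells, and that each hub contains ends of at most $2(n+1)$ cells.

\emph{Large $m$.} Take $D=8^n+4T$. The hubs $H_s$ with $s\le2n$ lie in the initial
LVL interval of multisets of cardinality at most $2n$, whose size is at most
$\binom{3n}{n}\le8^n$. Suppose that $2n<s\le bn-m$, and put $c=s-n$. Then
$n<c\le m(n-1)$, so $s'=c+\lceil c/m\rceil$ satisfies $s'<s$ and $\varphi(s')=s$.
By induction and Lemma~\ref{lem:hubs}, $H_s$ is connected to a hub of index at
most $2n$. Thus all but at most $m$ hubs lie within cost $D$ of $\emptyset$. The
exceptions affect $O(mn)$ cells.

Let $h=\lfloor\delta m\rfloor$. All but $O(\delta mn^2)$ cells satisfy
$v\ge\delta n$ and $(1+h)v\le c\le(m-h)v$. Such a cell has a member whose nonzero
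entries all lie in $[1+h,m-h]$. Choose $\lfloor v/2\rfloor$ disjoint pairs of these
entries, and independently add to each pair some $(i,-i)$ with $|i|\le h$. This
shows that the cell has at least
$(2h+1)^{\lfloor v/2\rfloor}\ge(\delta m)^{\lfloor\delta n/2\rfloor}$ members.
Choose $m_0$ with $(\delta m_0)^{\delta/4}\ge9$. For $m\ge m_0$ and
$n\ge8/\delta$, the size is at least $\delta m9^n$. Since $D=O(m8^n)$, this exceeds
$2nD$ once $n$ is large in terms of $\delta$ alone.

\emph{Small $m$.} There are finitely many $m<m_0$, so we may treat $m$ as fixed.
Choose $\varepsilon>0$ such that
$\binom{n+\lfloor\varepsilon n\rfloor}{n}\le2^{\delta n/2}$ for large $n$, and take
$D=\lceil2^{\delta n/2}\rceil+4T$. The hubs of index at most $\varepsilon n$ lie in
an initial LVL interval of size at most $2^{\delta n/2}$. By
Lemmas~\ref{lem:hubs} and~\ref{lem:orbits}, all but $o(n)$ hubs therefore lie
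within cost $D$ of $\emptyset$. The exceptions affect $o(n^2)$ cells. Finally, all
but $O(\delta mn^2)$ cells have $\delta n\le v\le(1-\delta)n$. Each of these has at
least $\binom nv\ge2^{\delta n}\ge2nD$ members when $n$ is large.
\end{proof}

\section{Merging the Other Orderings}

In this section and the next, $m$ is fixed, $n\to\infty$, and implied constants
may depend on $m$. The following theorem covers the remaining 26 pairs.

\begin{theorem}\label{thm:pairs}
Fix $m\ge2$.
\begin{itemize}
\item[(i)] The price of merging any of the four lex orderings with any of the four
colex orderings lies between $b^{n/2}n^{-O(1)}$ and $b^{n/2}n^{O(1)}$.
\item[(ii)] The price of merging LL with VL lies between $b^nn^{-O(1)}$ and $b^n$.
\item[(iii)] The price of merging VL with LVL or with VLL is at least
$m^nn^{-O(1)}$.
\item[(iv)] The price of merging LL with LVL or with VLL is at least
$(b/2)^nn^{-O(1)}$.
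\end{itemize}
Parts (ii)--(iv) also hold for the colex counterparts.
\end{theorem}

\begin{proof}
(i) Let $\alpha$ be the lex and $\beta$ the colex ordering. Write each word as
$pw$, where $p$ has length $\lfloor n/2\rfloor$, and put $L=b^{\lceil n/2\rceil}$.
Let $P$ be a largest cell of prefixes and $W$ a largest cell of suffixes, so that
$|P||W|\ge N/T^2$. Each row $\{p\}\times W$ lies in an $\alpha$-interval of size at
most $L$, and each column $P\times\{w\}$ lies in a $\beta$-interval of size at most
$L$. All of $P\times W$ is thus within cost $2L$ of any one member, and the price
is at least $N/(4LT^2)$.

For the upper bound, group the words $pw$ by the $\beta$-key of $p$ and the
$\alpha$-key of $w$. There are at most $T^2$ groups. With prefixes in colex order
and suffixes in lex order, each group is a rectangular grid with sides at most
$L$, whose rows are $\alpha$-intervals and whose columns are $\beta$-intervals. Let
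$d(x)$ be the distance of $x$ from the border of its grid. Two multisets that are
consecutive in $\alpha$ or $\beta$ are either grid neighbours or both on a border.
An interval $I$ of either ordering therefore takes a consecutive set of at most
$|I|$ values of $d$. Each value is taken by at most $4LT^2$ multisets, so sorting
by $d$ achieves the factor $4LT^2$.

(ii) The upper bound is trivial. For any prefix $p$, the following pairs are
consecutive in the indicated ordering:
\[
\begin{array}{llll}
\text{(A)} & p\,a\,0^j \ \leftrightarrow\ p\,(a-1)\,0^j & a\ge2 & \text{in VL},\\
\text{(B)} & p\,a\,1\,0^j \ \leftrightarrow\ p\,(a+1)\,0^{j+1} & 0\le a<m & \text{in LL},\\
\text{(C)} & p\,m\,0^j\,1 \ \leftrightarrow\ p\,(m-1)\,m\,0^j & & \text{in VL}.
\end{array}
\]
We clear the last nonzero position of a word as follows. First lower its entry to
$1$ by (A). If the preceding entry is less than $m$, apply (B). If it equals $m$,
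slide the $1$ to the end by using (B) backwards with $a=0$, apply (C), lower the
last nonzero entry to $1$ by (A), and apply (B). If there is no preceding entry,
slide the $1$ to the end and step back to $\emptyset$ in LL. Each round takes at
most $n+2m$ moves, and at most $n$ rounds reach $\emptyset$.
Lemma~\ref{lem:density} gives a price of at least $N/(4n(n+2m))$.

(iii) Consider the $m^n$ words without zeros. Each one other than $1^n$ has the
form $p\,a\,1^j$ with $a\ge2$. If $j\ge1$, its predecessor in LVL and in VLL is
$p\,(a-1)\,2\,1^{j-1}$. If $j=0$, its predecessor in VL is $p\,(a-1)$. Either move
lowers $\sum_i(n+1-i)(x_i-1)$ by one. Hence at most $mn^2$ moves reach $1^n$, and
the price is at least $m^n/(4mn^2)$.

(iv) Choose a cardinality $c$ shared by at least $N/(mn+1)$ multisets. Let $I(p)$
be the LL interval of those with prefix $p$. Suppose that it is nonempty, and put
$c'=c-|p|$. Its last member fills the remaining positions greedily from the left,
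and its first member fills them from the right. Both suffixes have variety
$v'=\lceil c'/m\rceil$. Any suffix of cardinality $c'$ and variety $v'$ is obtained
by choosing its nonzero positions, filling them with $m$, and removing $mv'-c'<m$
copies. So the two ends of $I(p)$ lie in an interval of size at most
$R=2^nn^{m-1}$, both in LVL and in VLL.

The first member of $I(pa)$ is either the first member of $I(p)$, or is preceded
in LL by the last member of some $I(pa')$ with $a'<a$. It is therefore within cost
$m(R+2)$ of the first member of $I(p)$. Shortening the prefix $n$ times shows that
all multisets of cardinality $c$ are within cost $nm(R+2)$ of the first one. Now
apply Lemma~\ref{lem:density}.

The colex statements follow by reversal.
\end{proof}

Proposition~4 of Law et al.\ (2011) states that LVL is more compact than LL, and
VLL more compact than VL. Read over all domains, it would make both prices equal
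to $1$, so it cannot hold in that generality. In their Table~1, for instance,
$002$ and $011$ are consecutive in LL but are separated by $020$ in LVL. Parts
(iii) and (iv) show that no other ordering comes within a subexponential factor of
both members of either pair.

\section{Cardinality and Variety Ranges}

So far we have compared one closure with another. We now compare a closure with
the domain itself, for the constraints that motivated the eight orderings.

\begin{definition}
A \emph{range domain} is a nonempty set
$\{x : c_1\le|x|\le c_2,\ v_1\le\|x\|\le v_2\}$. The \emph{size ordering} lists the
cells by nondecreasing size, breaking ties by LVL, with each cell in lex order.
\end{definition}

Every range domain is a union of cells. The proof of Theorem~\ref{thm:main}(i)
shows that the folded ordering enlarges such a union by a factor of at most $T+1$.
The size ordering has a better guarantee, which is optimal up to a constant.

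\begin{theorem}\label{thm:range}
Fix $m\ge2$.
\begin{itemize}
\item[(i)] In the size ordering, $|\cl(S)|/|S|=O(n)$ for every nonempty union $S$
of cells.
\item[(ii)] Every total ordering has a range domain $S$ with
$|\cl(S)|/|S|=\Omega(n)$.
\item[(iii)] Each of the eight lex and colex orderings has a range domain $S$ with
$|\cl(S)|/|S|=2^{\Omega(n)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $a_v(k)$ count the vectors in $\{0,\dots,m-1\}^v$ with sum $k$. Then
$|K(v+k,v)|=\binom nv a_v(k)$.

(i) We show that, uniformly in $t>0$, only $O(n)$ cells have size in $(t/2,t]$.
Summing a geometric series then shows that the cells of size at most $|S|$ have
$O(n|S|)$ members in total. They form an interval containing $S$.

Let $v\ge1$. We use three standard facts. First, $a_v$ is symmetric and
log-concave, being a convolution of such sequences. Second, its maximum is
$M_v=\Theta(m^v/\sqrt v)$, by the local central limit theorem. Third, with
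$\mu=\lceil(m-1)v/2\rceil$, Hoeffding's (1963) inequality gives
$\sum_{k\ge\mu+u}a_v(k)\le m^v\exp(-2u^2/(vm^2))$ for $u\ge0$.

For $0\le d\le(m-1)v-\mu$, put $\psi(d)=\ln(M_v/a_v(\mu+d))$. This function is
convex and nondecreasing, with $\psi(0)=0$. The tail bound at $u=d/2$ gives
\[
\tfrac d2\,a_v(\mu+d)\le m^v\exp\bigl(-d^2/(2vm^2)\bigr).
\]
If $d\ge\sqrt v$, it follows that $\psi(d)\ge d^2/(2vm^2)-O(1)$. Hence
$d=O\bigl(\sqrt{n(\psi(d)+1)}\bigr)$ for all $d$.

Put $h_v=\ln\bigl(\binom nvM_v/t\bigr)$ and $h=\max\{h_v,0\}$. If $K(v+\mu+d,v)$
has size in $(t/2,t]$, then $h_v>-1$ and $h\le\psi(d)<h+1$. Let $d_1$ be the
largest such $d$. By convexity, every such $d$ is at least $d_1h/(h+1)$, so there
are at most $1+d_1/(h+1)$ of them. By symmetry, variety $v$ contributes
$O\bigl(1+\sqrt{n/(h+1)}\bigr)$ cells in all.

To sum over $v$, put $g(v)=C+\ln\bigl(\binom nv m^v/(t\sqrt v)\bigr)$, with the
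constant $C$ chosen so that $h_v+2\le g(v)\le h_v+O(1)$. Every contributing variety
has $1\le g(v)=O(h+1)$. For $2\le v<n$,
\[
g(v+1)-2g(v)+g(v-1)
=-\ln\frac{v+1}{v}-\ln\frac{n-v+1}{n-v}+\frac12\ln\frac{v^2}{v^2-1}
\le-\frac1{2n}.
\]
The varieties with $g(v)\ge1$, if there are any, thus form an interval
$[v_0,v_1]$, on which $g(v)\ge1+(v-v_0)(v_1-v)/(4n)$. Consequently
\[
\sum_{v=v_0}^{v_1}\sqrt{\frac{n}{g(v)}}
\le2\sqrt n+\sum_{v_0<v<v_1}\frac{2n}{\sqrt{(v-v_0)(v_1-v)}}=O(n).
\]
Variety $0$ adds at most one cell, which completes the count.

(ii) Count the pairs of vectors with sums $i$ and $i+1$ that differ in one entry.
This gives
\[
(v-i)\,a_v(i)\ \le\ (i+1)\,a_v(i+1)\ \le\ mv\,a_v(i).
\]
Take a cell $K=K(v+k,v)$ with $1\le v\le n/(9m)$ and $v/4\le k\le v/3$. The
sequence $a_v$ at least doubles at each step up to $k$, and grows by a factor of at
most $4m$ at each later step. Since $a_{v-j}\le a_v$, we have, for $0\le j\le v$,
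\[
\sum_{i\le k+j}a_{v-j}(i)\le2(4m)^ja_v(k),
\qquad
\binom n{v-j}\le(8m)^{-j}\binom nv .
\]
Multiplying and summing over $j$ shows that the range domain
$\{x : |x|\le v+k,\ \|x\|\le v\}$ has at most $4|K|$ members. It contains both $K$
and $\emptyset$.

There are $\Omega(n^2)$ such cells, with sizes between $1$ and $b^n$. For some
$t$, therefore, $\Omega(n)$ of them have sizes in $[t,2t)$. If an ordering has
ratio at most $\rho$ on all range domains, then all members of these cells lie
fewer than $8\rho t$ positions from $\emptyset$. There are $\Omega(nt)$ such
members, so $\rho=\Omega(n)$.

(iii) Let $k=\lfloor n/(6m)\rfloor$, with $n$ large. If the ordering sorts first by
cardinality, take $S=\{x:\|x\|=k\}$, of size $\binom nkm^k$. It has members of
cardinalities $k$ and $2k$, so its closure contains all sets of cardinality $2k-1$.
These number $\binom n{2k-1}\ge\binom nk(2m)^{k-1}$, and the ratio is at least
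$2^{k-1}/m$.

If the ordering sorts first by variety, take $S=\{x:|x|=k\}$, of size at most
$(n+k)^k/k!$. It has members of varieties $\lceil k/m\rceil\le k-2$ and $k$, so its
closure contains all multisets of variety $k-1$. These number at least
$(m(n-k))^{k-1}/(k-1)!$. As $m(n-k)/(n+k)>3/2$, the ratio is at least
$(3/2)^{k-1}k/(n+k)$.
\end{proof}

\section{Bounds Consistency}

Enforcing bounds consistency (BC) on a constraint replaces each variable's
interval by the closure of the values it takes in solutions within the current
intervals, or fails if there is no solution. Law et al.\ (2011) showed that this
can be NP-hard for lex bounds. At fixed arity, our orderings are tractable whenever
LVL is. We assume that the universe is listed explicitly, so the input size is at
least $mn$.

\begin{theorem}
If BC on LVL intervals can be enforced in polynomial time for a constraint of fixed
arity $k$, then so can BC on folded intervals and on size-ordering intervals.
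\end{theorem}

\begin{proof}
Dynamic programming over length, cardinality, and variety counts the members of a
cell with a given prefix. We can thus compute cell sizes, convert between a
multiset and its rank in its cell, and compare multisets in either new ordering, in
polynomial time.

Split each cell at its middle rank. On each half, the new ordering agrees with lex
or with its reverse. An interval of the new ordering is therefore a union of at
most $2T$ LVL intervals, one per half, whose ends can be found by binary search on
ranks. Run the LVL propagator on each of the at most $(2T)^k$ combinations. Each
successful call returns, for every variable, the two extreme values supported
within that combination. The new bounds are the least and greatest of the returned
values in the new ordering. If all calls fail, there is no solution.
\end{proof}

\section{Conclusion}

For a universe with $m\ge2$ copies of each of $n$ elements, one ordering can match
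the compactness of both LVL and VLL up to a factor asymptotic to $(m-1)n^2/2$, and
no ordering has a smaller leading constant. For fixed $m$, only this pair and its
colex counterpart can be merged at a subexponential price, and the optimal ratio on
range domains is $\Theta(n)$.

We have not determined the exact exponential rates in
Theorem~\ref{thm:pairs}(iii) and (iv). Our results also concern worst-case interval
sizes only. Whether the folded and size orderings reduce search time in a solver
remains to be tested.

\section{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Chv\'atal, V. 1970. A remark on a problem of Harary. \emph{Czechoslovak
Mathematical Journal} 20.

Cuthill, E., and McKee, J. 1969. Reducing the bandwidth of sparse symmetric
matrices. In \emph{Proc.\ 24th ACM National Conference}.

Everett, C.~J. 1977. Iteration of the number-theoretic function $f(2n)=n$,
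$f(2n+1)=3n+2$. \emph{Advances in Mathematics} 25.

Gervet, C., and Van Hentenryck, P. 2006. Length-lex ordering for set CSPs. In
\emph{Proc.\ AAAI}.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58.

Kosut, O., and Sankar, L. 2014. Asymptotics and non-asymptotics for universal
fixed-to-variable source coding. arXiv:1412.4444.

Lagarias, J.~C. 2010. The $3x+1$ problem: An overview. In \emph{The Ultimate
Challenge: The $3x+1$ Problem}, 3--29. American Mathematical Society.

Law, Y.~C.; Lee, J.~H.~M.; and Woo, M.~H.~C. 2009. Variety reasoning for multiset
constraint propagation. In \emph{Proc.\ IJCAI}.

Law, Y.~C.; Lee, J.~H.~M.; Woo, M.~H.~C.; and Walsh, T. 2011. A comparison of lex
bounds for multiset variables in constraint programming. In \emph{Proc.\ AAAI}.
arXiv:1106.5890.

Law, Y.~C.; Lee, J.~H.~M.; Walsh, T.; and Woo, M.~H.~C. 2013. Multiset variable
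representations and constraint propagation. \emph{Constraints} 18.

Sadler, A., and Gervet, C. 2004. Hybrid set domains to strengthen constraint
propagation and reduce symmetries. In \emph{Proc.\ CP}.

Terras, R. 1976. A stopping time problem on the positive integers. \emph{Acta
Arithmetica} 30.

Walsh, T. 2003. Consistency and propagation with multiset constraints: A formal
viewpoint. In \emph{Proc.\ CP}.

\endgroup
\end{document}
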